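# A Short Proof of the Characterization of Decimated Tight Framelets on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decimated framelets represent a graph signal at several resolutions, each stored on a coarsened copy of the graph. The main theorem of Zheng, Zhou, Wang and Zhuang (2022) characterizes their tightness by five equivalent conditions. We give a short, self-contained proof of the whole theorem. To each level we attach one self-adjoint operator, and we observe that each of the five conditions says that these operators vanish. The proof needs no Fourier expansion of a signal and no separate calculation at the finest level. We also add a sixth equivalent condition, which shows that the sampled basis vectors in every low-pass band must be orthogonal.

**Keywords:** Graphs, Decimated tight framelets, Coarse-grained chain, Filter bank, Frame operator, Quadrature

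## 1. Introduction

Data on road networks, molecules and social networks are functions on the vertices of a graph, and clustering the vertices gives a view of such data at several scales. Harmonic analysis turns this view into a representation by means of wavelets and framelets. Tightness is the property that makes the representation lossless: the coefficients keep the energy of the signal, and the same vectors serve for analysis and synthesis.

Zheng, Zhou, Wang and Zhuang (2022), cited below as ZZWZ, developed decimated framelets on a coarse-grained chain of a graph $\mathcal G$. Their construction and transforms rest on the characterization theorem in their Section 4.2. It equates tightness with four other conditions, on reconstructions, energies, generators and filters. Their proof links each condition to the next. We compare all five with a single operator equation, as follows.

1. Every family of framelets consists of sampled filtered kernels, so one product formula gives the matrices of all their frame operators.
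2. The identity operator is a case of that formula. The normalization at the finest level is therefore one more two-scale relation.
3. The error in the two-scale relation at level $j$ is a self-adjoint operator $D_j$. The five conditions test whether these operators vanish through their tail sums, values, quadratic forms, matrix entries and factored matrix entries.

The paper makes two contributions.

- **(i)** We give a shorter proof of the characterization with no additional hypothesis (Theorem 2). The undecimated characterization is a special case.
- **(ii)** We show that tightness is equivalent to an orthogonality condition together with scalar filter equations (Theorem 4). Thus the off-diagonal part of the quadrature hypothesis that ZZWZ use as a sufficient condition is also necessary.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states and proves the characterization. Section 5 recovers the construction and fast transforms, Section 6 gives a small example, and Section 7 compares the two proofs.

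## 2. Related Work

**Wavelets and framelets.** Obtaining a tight frame by telescoping a two-scale identity is the standard argument behind the extension principles (Ron and Shen, 1997; Daubechies et al., 2003). Han (2012) studied sequences of nonhomogeneous affine systems indexed by the starting scale. Chui, He and Stöckler (2004) described nonstationary tight frames through differences of kernels at consecutive levels. Our operators $D_j$ are a finite-dimensional use of that idea.

**Framelets on graphs.** Spectral systems without decimation were constructed by Hammond et al. (2011) and Dong (2017). The undecimated characterization of ZZWZ is proved again by the same route in Zheng et al. (2021, Appendix B). For Haar-type systems on partition trees, Li et al. (2023) and Zheng and Zhuang (2023) give matrix criteria for tightness. Those systems have orthonormal scaling vectors, which is not assumed here.

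**Most related works.** Theorem 2 is due to ZZWZ. It builds on the graph framelets of Wang and Zhuang (2019), and its five-part form comes from the manifold theory of Wang and Zhuang (2020). The proof in ZZWZ is the simplest earlier proof that we know of. We keep two of its ingredients, telescoping and factoring by the refinement relation. We have not seen Theorem 4 elsewhere. None of the cited results is used in our proofs.

## 3. Preliminaries

### 3.1 Graphs and Chains

Let $\mathcal G$ be a graph with vertex set $V$ of size $N$. The space $l_2(\mathcal G)=\mathbb C^V$ has the inner product $\langle f,g\rangle=\sum_v f(v)\overline{g(v)}$.

A *coarse-grained chain* has as its vertex sets successively coarser partitions $V_J,V_{J-1},\dots,V_{J_0}$ of $V$, where $V_J$ consists of the singletons. We write $N_j=|V_j|$. Each cluster $p\in V_j$ carries a weight $\omega_{j,p}\ge0$, with $\omega_{J,p}=1$. As in ZZWZ, level $J+1$ is a copy of level $J$, with the same weights. The edges play no further role.

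### 3.2 Orthonormal Bases on Graphs and Chains

Fix an orthonormal basis $u_1,\dots,u_N$ of $l_2(\mathcal G)$ and real numbers $\lambda_1,\dots,\lambda_N$. Each $u_\ell$ is assigned a sample $u_\ell(p)$ on each cluster, for example its mean or its maximum there. We require only that $u_\ell(\{v\})=u_\ell(v)$. Put

$$
\mathcal U_j(\ell,m):=\sum_{p\in V_j}\omega_{j,p}\,u_\ell(p)\overline{u_m(p)}. \tag{1}
$$

Orthonormality gives

$$
\mathcal U_J(\ell,m)=\mathcal U_{J+1}(\ell,m)=\delta_{\ell,m}. \tag{2}
$$

### 3.3 Tight Frames and Filter Banks

The *frame operator* of a finite indexed family $\{g_i\}$ is $Sf=\sum_i\langle f,g_i\rangle g_i$. It is self-adjoint, and $\langle Sf,f\rangle=\sum_i|\langle f,g_i\rangle|^2$. The family is a *tight frame* if this sum equals $\|f\|^2$ for every $f$.

We use one standard fact about a self-adjoint operator $D$:

$$
\langle Df,f\rangle=0\ \text{ for all } f\quad\Longleftrightarrow\quad D=0. \tag{3}
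$$

Indeed, with $q(f)=\langle Df,f\rangle$ we have $2\|Df\|^2=q(f+Df)-q(f)-q(Df)$.

For $J_0\le j\le J$, let $\alpha_j,\beta_j^{(1)},\dots,\beta_j^{(r_j)}\in L_1(\mathbb R)$ be *generators* and let $\Lambda_j>0$ be a scaling factor. For $J_0<j\le J$, a *filter bank* $a_j,b_j^{(1)},\dots,b_j^{(r_{j-1})}\in l_1(\mathbb Z)$ links consecutive levels by

$$
\widehat{\alpha_{j-1}}\Big(\frac{\xi}{\Lambda_{j-1}}\Big)=\widehat{a_j}\Big(\frac{\xi}{\Lambda_j}\Big)\widehat{\alpha_j}\Big(\frac{\xi}{\Lambda_j}\Big),\qquad
\widehat{\beta^{(n)}_{j-1}}\Big(\frac{\xi}{\Lambda_{j-1}}\Big)=\widehat{b_j^{(n)}}\Big(\frac{\xi}{\Lambda_j}\Big)\widehat{\alpha_j}\Big(\frac{\xi}{\Lambda_j}\Big).
$$

Here a hat denotes the Fourier transform or Fourier series. Write $\alpha_{j,\ell}$, $\beta^n_{j,\ell}$, $a_{j,\ell}$, $b^n_{j,\ell}$ for the values of $\widehat{\alpha_j}$, $\widehat{\beta_j^{(n)}}$, $\widehat{a_j}$, $\widehat{b_j^{(n)}}$ at $\lambda_\ell/\Lambda_j$. Bold letters denote the corresponding vectors in $\mathbb C^N$. All that we need from the refinement relations is

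$$
\alpha_{j-1,\ell}=a_{j,\ell}\,\alpha_{j,\ell},\qquad \beta^n_{j-1,\ell}=b^n_{j,\ell}\,\alpha_{j,\ell}. \tag{4}
$$

The *low-pass band* at level $j$ is $\sigma_j:=\{\ell:\alpha_{j,\ell}\ne0\}$.

## 4. Characterization of Tight Framelets on $\mathcal G$

### 4.1 Decimated Tight Framelets

**Definition 1 (Decimated framelets).** For $\boldsymbol\gamma\in\mathbb C^N$ and $p\in V_j$, let

$$
K_{j,p}[\boldsymbol\gamma]:=\sqrt{\omega_{j,p}}\sum_{\ell=1}^N\gamma_\ell\,\overline{u_\ell(p)}\,u_\ell .
$$

The framelets at level $j=J_0,\dots,J$ are

$$
\varphi_{j,p}:=K_{j,p}[\boldsymbol\alpha_j]\quad(p\in V_j),\qquad
\psi^n_{j,p}:=K_{j+1,p}[\boldsymbol\beta^n_j]\quad(p\in V_{j+1},\ 1\le n\le r_j).
$$

The system $\mathsf{DFS}_{J_1}$ consists of all $\varphi_{J_1,p}$ and all $\psi^n_{j,p}$ with $J_1\le j\le J$.

Sums over $n$ and $p$ below run over their full ranges.

**Theorem 2 (ZZWZ).** *The following five statements are equivalent.*

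**(i)** *$\mathsf{DFS}_{J_1}$ is a tight frame for $l_2(\mathcal G)$ for every $J_1=J_0,\dots,J$.*

**(ii)** *Every $f\in l_2(\mathcal G)$ satisfies*

$$
\begin{aligned}
f&=\sum_p\langle f,\varphi_{J,p}\rangle\varphi_{J,p}+\sum_{n,p}\langle f,\psi^n_{J,p}\rangle\psi^n_{J,p},\\
\sum_p\langle f,\varphi_{j+1,p}\rangle\varphi_{j+1,p}&=\sum_p\langle f,\varphi_{j,p}\rangle\varphi_{j,p}+\sum_{n,p}\langle f,\psi^n_{j,p}\rangle\psi^n_{j,p}\qquad(J_0\le j<J).
\end{aligned}
$$

**(iii)** *Every $f\in l_2(\mathcal G)$ satisfies*

$$
\begin{aligned}
\|f\|^2&=\sum_p|\langle f,\varphi_{J,p}\rangle|^2+\sum_{n,p}|\langle f,\psi^n_{J,p}\rangle|^2,\\
\sum_p|\langle f,\varphi_{j+1,p}\rangle|^2&=\sum_p|\langle f,\varphi_{j,p}\rangle|^2+\sum_{n,p}|\langle f,\psi^n_{j,p}\rangle|^2\qquad(J_0\le j<J).
\end{aligned}
$$

**(iv)** *The generators satisfy*

$$
1=|\alpha_{J,\ell}|^2+\sum_n|\beta^n_{J,\ell}|^2\qquad(1\le\ell\le N) \tag{5}
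$$

*and, for $J_0\le j<J$ and $1\le \ell,m\le N$,*

$$
\overline{\alpha_{j+1,\ell}}\,\alpha_{j+1,m}\,\mathcal U_{j+1}(\ell,m)
=\overline{\alpha_{j,\ell}}\,\alpha_{j,m}\,\mathcal U_j(\ell,m)
+\sum_n\overline{\beta^n_{j,\ell}}\,\beta^n_{j,m}\,\mathcal U_{j+1}(\ell,m). \tag{6}
$$

**(v)** *Equation (5) holds and, for $J_0<j\le J$ and $\ell,m\in\sigma_j$,*

$$
\mathcal U_j(\ell,m)=\overline{a_{j,\ell}}\,a_{j,m}\,\mathcal U_{j-1}(\ell,m)+\sum_n\overline{b^n_{j,\ell}}\,b^n_{j,m}\,\mathcal U_j(\ell,m). \tag{7}
$$

**Proof.** Let $S_j[\boldsymbol\gamma]$ be the frame operator of $\{K_{j,p}[\boldsymbol\gamma]\}_{p\in V_j}$. Reading the coefficients from Definition 1 gives

$$
\langle S_j[\boldsymbol\gamma]u_\ell,u_m\rangle
=\sum_p\langle u_\ell,K_{j,p}[\boldsymbol\gamma]\rangle\langle K_{j,p}[\boldsymbol\gamma],u_m\rangle
=\overline{\gamma_\ell}\,\gamma_m\,\mathcal U_j(\ell,m). \tag{8}
$$

Set $\boldsymbol\alpha_{J+1}:=(1,\dots,1)$, so that $S_{J+1}[\boldsymbol\alpha_{J+1}]=I$ by (2) and (8). We show that each statement holds exactly when all the self-adjoint operators

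$$
D_j:=S_{j+1}[\boldsymbol\alpha_{j+1}]-S_j[\boldsymbol\alpha_j]-\sum_nS_{j+1}[\boldsymbol\beta^n_j],\qquad J_0\le j\le J,
$$

vanish. In (ii)–(v), the first identity is the case $j=J$.

- Statement (ii) says that $D_jf=0$ for all $j$ and $f$.
- Statement (iii) says that $\langle D_jf,f\rangle=0$ for all $j$ and $f$. Apply (3).
- Statement (iv) says, by (8) and (2), that every matrix entry $\langle D_ju_\ell,u_m\rangle$ is zero.
- Statement (v) says the same. By (8) and (4), for $J_0<j\le J$ the entry $\langle D_{j-1}u_\ell,u_m\rangle$ is $\overline{\alpha_{j,\ell}}\,\alpha_{j,m}$ times the difference of the two sides of (7). This factor is nonzero exactly when $\ell,m\in\sigma_j$.
- Statement (i) says, by (3), that every tail sum $D_{J_1}+\dots+D_J$ is zero, because this sum telescopes to $I$ minus the frame operator of $\mathsf{DFS}_{J_1}$. All tail sums of a finite sequence vanish exactly when all its terms do. $\blacksquare$

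**Remark 3 (On the statement).** We have corrected two subscripts in the printed theorem. The generators in (5) are those of level $J$, and the index set in (v) is defined by $\alpha_j$. Both readings are the ones that the original proof requires.

ZZWZ call the weights real and take their square roots, so we have read them as nonnegative. If negative weights and imaginary roots are allowed, our proof holds unchanged with $|\omega_{j,p}|$ in (1). The modulus is then necessary. Reversing the signs of the weights at level $J-1$ preserves (i), but with signed weights in (1) it would reverse exactly one term of (6) for $j=J-1$.

### 4.2 A Scalar Criterion

The off-diagonal equations in (7) appear to allow cancellation between the low-pass and high-pass terms. The next result shows that this never happens. Write $d_{j,\ell}:=\mathcal U_j(\ell,\ell)$.

**Theorem 4.** *Statements (i)–(v) are also equivalent to the following.*

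**(vi)** *Equation (5) holds and, for $J_0<j\le J$,*

$$
\mathcal U_{j-1}(\ell,m)=0\qquad(\ell,m\in\sigma_{j-1},\ \ell\ne m), \tag{9}
$$

$$
d_{j,\ell}=|a_{j,\ell}|^2d_{j-1,\ell}+\sum_n|b^n_{j,\ell}|^2d_{j,\ell}\qquad(\ell\in\sigma_j). \tag{10}
$$

**Proof.** Equation (10) is the diagonal of (7). Suppose that $\mathcal U_j$ vanishes off the diagonal of $\sigma_j\times\sigma_j$, as it does for $j=J$ by (2). The off-diagonal equations of (7) at level $j$ then become

$$
\overline{a_{j,\ell}}\,a_{j,m}\,\mathcal U_{j-1}(\ell,m)=0\qquad(\ell,m\in\sigma_j,\ \ell\ne m).
$$

By (4), $\sigma_{j-1}=\{\ell\in\sigma_j:a_{j,\ell}\ne0\}$. These equations are therefore equivalent to (9), which is our supposition at level $j-1$. Downward induction on $j$ gives both (v)$\Rightarrow$(vi) and (vi)$\Rightarrow$(v). $\blacksquare$

In particular, under (i) the vectors $(\sqrt{\omega_{j,p}}\,u_\ell(p))_{p\in V_j}$ with $\ell\in\sigma_j$ are pairwise orthogonal. At most $N_j$ of them can be nonzero.

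### 4.3 Exact Quadrature and Undecimated Framelets

**Corollary 5 (ZZWZ).** *Suppose that $\mathcal U_j(\ell,m)=\delta_{\ell,m}$ for $J_0\le j\le J$ and $\ell,m\in\sigma_j$. Then (i) is equivalent to (5) together with either of the following conditions for $J_0<j\le J$:*

$$
|\alpha_{j,\ell}|^2=|\alpha_{j-1,\ell}|^2+\sum_n|\beta^n_{j-1,\ell}|^2\qquad(1\le\ell\le N), \tag{11}
$$

$$
1=|a_{j,\ell}|^2+\sum_n|b^n_{j,\ell}|^2\qquad(\ell\in\sigma_j). \tag{12}
$$

**Proof.** Both $\boldsymbol\alpha_j$ and $\boldsymbol\beta^n_{j-1}$ vanish outside $\sigma_j$. Every $\mathcal U$ in (6) may therefore be replaced by $\delta_{\ell,m}$, which gives (11). By (4), equation (11) is trivial outside $\sigma_j$, and on $\sigma_j$ it is (12) multiplied by $|\alpha_{j,\ell}|^2$. $\blacksquare$

ZZWZ also assume that the bands are nested, which follows from (4). They write (12) for all $\ell$. We restrict it to $\sigma_j$, since the other filter values enter no framelet.

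For undecimated framelets, take $V_j=V_J$, unit weights, $\Lambda_j=2^j$, and generators and filters independent of $j$. Then every $\mathcal U_j$ is the identity matrix. Statements (i)–(iii) and the two criteria of Corollary 5 become the five statements of the theorem in Section 4.1 of ZZWZ.

## 5. Construction and Fast Transforms

This section is not needed for the characterization. It shows how the construction and transforms of ZZWZ follow from it. Call the basis *chain-adapted* if, for every $j$, every $\ell\le N_j$ and every $p\in V_j$, the vector $u_\ell$ is constant on $p$ with value $u_\ell(p)$.

**Corollary 6.** *Let the basis be chain-adapted, let $\omega_{j,p}=\#p$, and suppose that $\sigma_j\subseteq\{1,\dots,N_j\}$ for all $j$. If (5) and (11) hold, then every $\mathsf{DFS}_{J_1}$ is a tight frame.*

**Proof.** For $\ell,m\le N_j$ we have $\mathcal U_j(\ell,m)=\sum_{p\in V_j}\sum_{v\in p}u_\ell(v)\overline{u_m(v)}=\delta_{\ell,m}$. Apply Corollary 5. $\blacksquare$

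Every chain has such a basis, namely an unbalanced Haar basis (Girardi and Sweldens, 1997). We use its description by rotations, as in de Queiroz and Chou (2016). Start from the singletons and merge two blocks at a time, passing through $V_{J-1},\dots,V_{J_0}$ and ending at $\{V\}$. Let $e_A=\mathbf 1_A/\sqrt{\#A}$. When blocks $A$ and $B$ of a partition with $\ell$ blocks are merged, define $u_\ell$ by

$$
\begin{pmatrix}e_{A\cup B}\\u_\ell\end{pmatrix}
=\frac1{\sqrt{\#A+\#B}}\begin{pmatrix}\sqrt{\#A}&\sqrt{\#B}\\-\sqrt{\#B}&\sqrt{\#A}\end{pmatrix}
\begin{pmatrix}e_A\\e_B\end{pmatrix}.
$$

Finally, put $u_1=e_V$. The last $N_j-1$ rotations carry the orthonormal system $\{e_p\}_{p\in V_j}$ to $\{u_\ell\}_{\ell\le N_j}$. With sampling by means, this basis is therefore chain-adapted.

In the setting of Corollary 6, define

$$
\mathbf v_j=(\langle f,\varphi_{j,p}\rangle)_p,\qquad
\mathbf w^n_j=(\langle f,\psi^n_{j,p}\rangle)_p,\qquad
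F_j=\big(\sqrt{\#p}\,u_\ell(p)\big)_{p\in V_j,\ \ell\le N_j}.
$$

Put $\widehat{\mathbf v}_j=F_j^*\mathbf v_j$ and $\widehat{\mathbf w}^n_{j-1}=F_j^*\mathbf w^n_{j-1}$. We identify a vector with its extension by zeros and multiply vectors entrywise.

**Proposition 7.** *Under the hypotheses of Corollary 6, including (5) and (11), we have for $J_0<j\le J$*

$$
\widehat{\mathbf v}_{j-1}=\overline{\boldsymbol a_j}\,\widehat{\mathbf v}_j,\qquad
\widehat{\mathbf w}^n_{j-1}=\overline{\boldsymbol b^n_j}\,\widehat{\mathbf v}_j,\qquad
\widehat{\mathbf v}_j=\boldsymbol a_j\widehat{\mathbf v}_{j-1}+\sum_n\boldsymbol b^n_j\widehat{\mathbf w}^n_{j-1}.
$$

*For the Haar basis, with rotations and filter values precomputed, the full decomposition and reconstruction of $\mathbf v_J$ take $O\big(\sum_{j=J_0+1}^J(1+r_{j-1})N_j\big)$ operations. This is $O(N)$ if the $r_j$ are bounded and $\sum_jN_j=O(N)$.*

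**Proof.** The square matrix $F_j$ is unitary by the proof of Corollary 6. With $\widehat f=(\langle f,u_\ell\rangle)_\ell$, Definition 1 then gives $\widehat{\mathbf v}_j=\overline{\boldsymbol\alpha_j}\,\widehat f$ and $\widehat{\mathbf w}^n_{j-1}=\overline{\boldsymbol\beta^n_{j-1}}\,\widehat f$. The first two formulas follow from (4), and the third from (12).

For the Haar basis, $F_j=(\langle u_\ell,e_p\rangle)_{p,\ell}$ is a product of $N_j-1$ plane rotations and a permutation. Level $j$ thus uses $O(1+r_{j-1})$ transforms and entrywise products, each of cost $O(N_j)$. $\blacksquare$

## 6. Toy Example

Let $\mathcal G$ be the path on the vertices $1,2,3$, with Laplacian eigenvectors

$$
u_1=\tfrac1{\sqrt3}(1,1,1),\qquad u_2=\tfrac1{\sqrt2}(1,0,-1),\qquad u_3=\tfrac1{\sqrt6}(1,-2,1),
$$

and let $\lambda_\ell=0,1,\sqrt3$ be the square roots of the eigenvalues. Take $J=1$, $J_0=0$ and $V_0=\{\{1,2\},\{3\}\}$, with weights $s,t$ and sampling by means. Then

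$$
\mathcal U_0(1,2)=\frac{s-2t}{2\sqrt6}.
$$

By Theorem 4, if $s\ne2t$ then no filter bank with $1,2\in\sigma_0$ satisfies (i), however many high-pass filters it has.

If $(s,t)=(2,1)$, then $d_{0,1}=1$ and $d_{0,2}=3/4$. The values

$$
\boldsymbol\alpha_1=(1,1,1),\qquad \boldsymbol\beta^1_1=0,\qquad \boldsymbol a_1=(1,1,0),\qquad \boldsymbol b^1_1=(0,\tfrac12,1)
$$

satisfy (vi). To realize them, take $\Lambda_0=\Lambda_1=2$, a smooth compactly supported $\widehat{\alpha_1}$ equal to $1$ on $[0,1]$, and interpolating trigonometric polynomials as filters. Define the level-$0$ generators by refinement. Both systems are then tight, although $d_{0,2}\ne1$. Thus the diagonal part of the hypothesis of Corollary 5 is not necessary.

## 7. Discussion

**What has been simplified.** The original proof is already elementary, so the gain lies in the steps that are no longer needed.

| Step | Proof in ZZWZ | Proof of Theorem 2 |
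|---|---|---|
| Tightness at all starting levels | Subtraction one way and recursion the other, carried over from the undecimated proof | One telescoping identity |
| Generator condition | Expand a general signal, square its coefficients, reorder a triple sum and compare quadratic forms | Read off the entries (8) |
| Finest level | A separate calculation | The case $j=J$ |
| Undecimated theorem | Proved first and separately | A special case |

**Systems that are not tight.** The proof also gives the frame operator of $\mathsf{DFS}_{J_1}$ when the conditions fail, namely $I-\sum_{j=J_1}^JD_j$. Its extreme eigenvalues are the best constants in the frame inequalities, and (8) gives its matrix explicitly.

**Choice of chain.** Theorems 2 and 4 use neither the nesting of the partitions nor any property of the $\lambda_\ell$. The chain enters only through the matrices $\mathcal U_j$, and (9) is a requirement on them that no choice of high-pass filters can remove.

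## References

- C. K. Chui, W. He and J. Stöckler. Nonstationary tight wavelet frames, I: Bounded intervals. *Appl. Comput. Harmon. Anal.* 17, 2004.
- I. Daubechies, B. Han, A. Ron and Z. Shen. Framelets: MRA-based constructions of wavelet frames. *Appl. Comput. Harmon. Anal.* 14, 2003.
- R. L. de Queiroz and P. A. Chou. Compression of 3D point clouds using a region-adaptive hierarchical transform. *IEEE Trans. Image Process.* 25, 2016.
- B. Dong. Sparse representation on graphs by tight wavelet frames and applications. *Appl. Comput. Harmon. Anal.* 42, 2017.
- M. Girardi and W. Sweldens. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *J. Fourier Anal. Appl.* 3, 1997.
- D. K. Hammond, P. Vandergheynst and R. Gribonval. Wavelets on graphs via spectral graph theory. *Appl. Comput. Harmon. Anal.* 30, 2011.
- B. Han. Nonhomogeneous wavelet systems in high dimensions. *Appl. Comput. Harmon. Anal.* 32, 2012.
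- J. Li, R. Zheng, H. Feng, M. Li and X. Zhuang. Permutation equivariant graph framelets for heterophilous graph learning. arXiv:2306.04265, 2023.
- A. Ron and Z. Shen. Affine systems in $L_2(\mathbb R^d)$: the analysis of the analysis operator. *J. Funct. Anal.* 148, 1997.
- Y. G. Wang and X. Zhuang. Tight framelets on graphs for multiscale data analysis. *Wavelets and Sparsity XVIII*, Proc. SPIE 11138, 2019.
- Y. G. Wang and X. Zhuang. Tight framelets and fast framelet filter bank transforms on manifolds. *Appl. Comput. Harmon. Anal.* 48, 2020. arXiv:1608.04026.
- R. Zheng and X. Zhuang. Data-adaptive graph framelets with generalized vanishing moments for graph signal processing. arXiv:2309.03537, 2023.
- X. Zheng, B. Zhou, J. Gao, Y. G. Wang, P. Liò, M. Li and G. Montúfar. How framelets enhance graph neural networks. *ICML*, 2021. arXiv:2102.06986.
- X. Zheng, B. Zhou, Y. G. Wang and X. Zhuang. Decimated framelet system on graphs and fast $\mathcal G$-framelet transforms. *J. Mach. Learn. Res.* 23(18):1–68, 2022. arXiv:2012.06922.
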